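# Random balanced TETRAVEX has a sharp phase transition

Claude

*Autonomous unpublished manuscript*

In TETRAVEX we receive $n^2$ square tiles with one of $q$ labels on each side. We must lay them on an $n$ by $n$ board, without rotation, so that touching sides agree. Takenaga and Walsh [TW] proved that the game is NP-complete and asked whether random instances have a phase transition. We answer this question. Call a puzzle *balanced* if each label is on as many left sides as right sides, and on as many bottom sides as top sides. Balance is necessary when opposite borders must also match, that is, on a torus. We prove that a uniformly random balanced puzzle changes from solvable to unsolvable at $q\sim n/\sqrt e$, on both the square and the torus. Below this point, if every label is used $\Omega(n)$ times in each direction, we find the limit law of the number of solutions on the torus. We deduce that no test can reliably tell such a puzzle from one cut out of a solved torus with the same label counts. If the labels are instead independent, solvability on the square has no sharp transition: for each fixed $q\ge2$, its probability tends to an explicit constant strictly between 0 and 1. The transition at $n/\sqrt e$ then appears in the least number of mismatches on the torus.

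Earlier rigorous work on random puzzles mainly concerns *planted* ones, which are solvable by construction. Mossel and Ross [MR] asked when the planted solution is unique. After [BFM, NPS], Martinsson [Ma] and Balister, Bollobás and Narayanan [BBN] showed that this needs $q$ of order $n$, and [BBN] conjectured the constant $1/\sqrt e$. Martinsson also computed the expected number of solutions of an unplanted puzzle as a heuristic. Solvers have been studied experimentally [ABFM], and the realisable tile counts for a fixed alphabet are studied in [BDS]. We know of no earlier satisfiability threshold for unplanted puzzles. The closest analogue is the threshold $\sqrt e/n$ for a spanning grid in a random graph on $n^2$ vertices [Ri, Zh]. There all possible adjacencies are independent, whereas here they are all determined by $4n^2$ labels.

Write $N=n^2$. Logarithms are natural, $n$ is large, and "whp" means with probability tending to 1. A puzzle is a list of $N$ tiles, given by the words $L,R,B,T\in[q]^N$ of its left, right, bottom and top labels. The *histogram* of a word counts each label, and $M_\lambda$ is the set of words with histogram $\lambda$. A solution is a bijection from cells to tiles under which all touching sides agree.

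**Theorem 1.** *There is a constant $\gamma>0$ such that a uniformly random balanced puzzle with labels in $[q]$ satisfies the following.*

*(a) If $q\le n/\sqrt e-n^{1-\gamma}$, then whp it has a solution on the torus, and hence on the square.*

*(b) If $q\ge n/\sqrt e+\log n$, then whp it has no solution on the square, and hence none on the torus.*

We derive (a) from a more precise statement. The *planted puzzle* with histograms $\lambda,\mu$ is made as follows. Label the horizontal adjacencies of the torus by a uniform word of $M_\lambda$, and the vertical ones by a uniform word of $M_\mu$. Then cut out the tiles and shuffle them. Below, $g$ is a standard normal variable and $\Phi$ is its distribution function.

**Theorem 2.** *Fix $\delta>0$. Suppose that $q\le n/\sqrt e-n^{1-\gamma}$ and $q/n\to c$. Let $\lambda,\mu$ be histograms in which each of the $q$ labels occurs at least $\delta n$ times. Choose $L,R\in M_\lambda$ and $B,T\in M_\mu$ uniformly and independently, and let $Z$ count the solutions on the torus. Then $\mathbb EZ=N!/(|M_\lambda||M_\mu|)$ and*
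$$Z/\mathbb EZ\ \longrightarrow\ \exp(c^2g-c^4/2)\quad\text{in distribution.}$$
*In particular, $Z>0$ whp. An event holds whp for this puzzle if and only if it holds whp for the planted puzzle. The total variation distance between the two tends to $2\Phi(c^2/2)-1<0.15$.*

**Proof of Theorems 1 and 2.** The proof has six components. The first expands the second moment of $Z$ as a sum of non-negative terms indexed by pairs of Young diagrams. The second is a rough bound on such sums. The third bounds terms whose diagrams have few rows. The fourth combines these to discard all pairs with many boxes outside their first rows. The fifth sums the remaining terms and finds that only $2$ by $2$ blocks of tiles contribute. The sixth shows that these blocks explain all the fluctuation of $Z$, in the manner of small subgraph conditioning [RW]. Kostka numbers were used in a different second moment calculation in [MoR].

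We need some standard facts [St, Chapter 7]. For a partition $\nu$ of $N$, let $\chi_\nu$ be the irreducible character of $S_N$ and $s_\nu$ the Schur function. Thus $s_\nu(1^q)$ counts semistandard tableaux of shape $\nu$ with entries in $[q]$, and $K_{\nu\lambda}$ counts those with histogram $\lambda$. Let $\bar\nu$ be $\nu$ without its first row, and call $d(\nu)=|\bar\nu|$ the *depth* of $\nu$.

* **(F1)** The span of $M_\lambda$ contains the representation $\nu$ with multiplicity $K_{\nu\lambda}$. Also $K_{\nu\nu}=1$.
* **(F2)** $\sum_\nu s_\nu(x)\chi_\nu(\pi)=\prod_C\sum_i x_i^{|C|}$, where $C$ runs over the cycles of $\pi$.
* **(F3)** If $Q\ge m$ and $\nu$ has at most $m$ rows, then $s_\nu(1^Q)/s_\nu(1^m)=\prod_{(i,j)\in\nu}\frac{Q+j-i}{m+j-i}$.
* **(F4)** The span of the words in $\{0,\dots,q\}^N$ with exactly $k$ non-zero letters has no constituent of depth greater than $k$. It contains each $\nu$ of depth $k$ with multiplicity $s_{\bar\nu}(1^q)$. This follows from Schur–Weyl duality and Pieri's rule.

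View the torus as a graph on its $N$ cells, so that labels sit on edges. Let $\sigma$ and $\tau$ shift the cells right and up. For a uniform permutation $\pi$ of the cells, put $[\pi,\sigma]=\pi\sigma\pi^{-1}\sigma^{-1}$ and
$$a_{\nu\kappa}=\mathbb E\,\chi_\nu([\pi,\sigma])\,\chi_\kappa([\pi,\tau]).$$
Reflecting the torus in its diagonal shows that $a_{\nu\kappa}=a_{\kappa\nu}$.

**Lemma 1.** *We have $a_{\nu\kappa}\ge0$. For any histograms $\lambda,\mu$,*
$$\mathbb E(Z/\mathbb EZ)^2=\sum_{\nu,\kappa}a_{\nu\kappa}K_{\nu\lambda}K_{\kappa\mu}.$$

*Proof.* Given $L$ and an arrangement of the tiles, exactly one $R\in M_\lambda$ matches horizontally. This gives the formula for $\mathbb EZ$. Two arrangements differing by $\pi$ both match horizontally with probability $\psi/|M_\lambda|^2$, where $\psi$ counts the words of $M_\lambda$ fixed by $[\pi,\sigma]$. The vertical labels behave in the same way and are independent of the horizontal ones. Now apply (F1).

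For positivity, take orthogonal matrix representations $\rho_\nu,\rho_\kappa$. Expanding the square shows that $a_{\nu\kappa}$ is the squared Hilbert–Schmidt norm of $\mathbb E\,\rho_\nu(\pi\sigma\pi^{-1})\otimes\rho_\kappa(\pi\tau\pi^{-1})$. $\Box$

We will use this last identity in the following form. Let $U,U'$ be spanned by sets of words that are closed under permuting positions. An array $(L,R,B,T)$ of $N$ tiles is a basis vector of $U\otimes U\otimes U'\otimes U'$. Let $\Psi$ be the sum of the arrays obtained by labelling the horizontal edges of the torus with a word of $U$ and the vertical edges with a word of $U'$. Then $\Psi$ is the matrix of $\sigma\otimes\tau$. Let $P$ average over all permutations of the tiles. Then:

**(★)** The part of $P\Psi$ whose four factors have types $\nu,\nu,\kappa,\kappa$ has squared norm $a_{\nu\kappa}$ times the multiplicities of $\nu$ in $U$ and of $\kappa$ in $U'$. No other combinations of types occur.

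The second component is a rough bound. Write $\operatorname{cyc}$ for the number of cycles of a permutation.

**Lemma 2.** *There is $\eta\in(0,1/10)$ such that, for all integers $1\le Q,r\le N^{7/8}$ with $Qr\le N/e$,*
$$G(Q,r):=\mathbb E\,Q^{\operatorname{cyc}[\pi,\sigma]}\,r^{\operatorname{cyc}[\pi,\tau]}\le\exp(N^{1-\eta}).$$

*Proof.* Regard $\pi$ as a bijection from the set $X$ of cells to a second copy $Y$ of the torus, whose points we call *targets*. Define permutations $\alpha,\beta$ of $X\cup Y$ to be $\sigma,\tau$ on $X$ and $\sigma^{-1},\tau^{-1}$ on $Y$. We draw them as a graph with $\alpha$-arcs and $\beta$-arcs.

Visit the cells row by row from the bottom, and from left to right in each row. At the step for cell $x$, with $y=\pi(x)$, exchange the values $\alpha(x)$ and $\alpha(y)$. Then erase $x$ and $y$ from the cycle notation of $\alpha$. Do the same for $\beta$. An arc persists until one of its ends is erased, and each step creates at most four arcs.

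The total number of $\alpha$-cycles that vanish is the number of cycles of $\alpha\iota$, where $\alpha$ is the initial permutation and $\iota$ exchanges every $x$ with $\pi(x)$. This number is $\operatorname{cyc}[\pi,\sigma]$. So we give each step a weight $Q$ for every $\alpha$-cycle that vanishes and $r$ for every $\beta$-cycle.

Suppose that $x$ is *interior*, meaning not in the first or last row or column. At its step, $\alpha(x)=\sigma x$ and $\beta(x)=\tau x$. Put $h=\alpha^{-1}(x)$ and $w=\beta^{-1}(x)$. There are three cases for $\alpha$:

* If $y=h$, one cycle vanishes and the only new arc is $\alpha^{-1}y\to\sigma x$.
* If $\alpha y=y$, no cycle vanishes and the only new arc is $h\to\sigma x$.
* Otherwise no cycle vanishes, and the new arcs are $h\to\alpha y$ and $\alpha^{-1}y\to\sigma x$.

The same holds for $\beta$, with $w$ and $\tau x$.

Call a target *near* if it is within distance 5 of a surviving cell in the current graph, ignoring directions. Only $O(n)$ surviving cells have lost an original arc, so only $O(n)$ targets are near at any time. A step is *double* if $x$ is interior and $y=h=w$. It is *far* if $x$ is interior and $y$ is not near. All other steps are *special*. Let $s\ge n$ be their number.

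We claim that all but $O(s)$ double steps are *rigid*, meaning that $\pi(x)=\sigma\pi(\sigma^{-1}x)$. To prove this, we track three kinds of object inside $Y$:

* a *loop* is a target fixed by $\alpha$ or by $\beta$;
* a *digon* is a target $z$ with $\alpha z=\beta z\in Y$;
* a *square* consists of four distinct targets $z,\alpha z,\beta z,\alpha\beta z=\beta\alpha z$.

Initially there are no loops or digons. Each step creates $O(1)$ objects. A double step creates none, since its new arcs end in $X$.

(i) A far step creates no loop, since $h=\alpha y$ or $w=\beta y$ would make $y$ near. So only $O(s)$ steps erase a loop. Call the remaining far steps *plain*.

(ii) Call an interior cell *primed* if $h=w\in Y$ at its step. After a plain step at $x$, the next cell $\sigma x$ has $\alpha$-predecessor $\alpha^{-1}y$, and its $\beta$-predecessor is unchanged. These differ, as otherwise $y$ was near. So a primed cell never follows a plain step. Double cells are primed, so the double steps form $O(s)$ runs of consecutive steps. It also follows that only $O(s)$ primed cells are not double.

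(iii) Consider a far step at an unprimed cell. A new digon or square cannot use just one of the arcs $h\to\alpha y$ and $w\to\beta y$, because its other arcs would make $y$ near. If it uses both, these two arcs share an end. We cannot have $h=w$, $h=\beta y$ or $w=\alpha y$. So the object is a square and $\alpha y=\beta y$, which means that the step erases a digon. Hence only $O(s)$ digons, and then only $O(s)$ squares, are ever created.

(iv) Let $x$ and $x'=\sigma^{-1}x$ both be double, with targets $y$ and $y'$. Just before the step for $x'$, the graph has the arcs
$$A_1:\ y\xrightarrow{\alpha}y',\qquad A_2:\ y'\xrightarrow{\beta}x',\qquad A_3:\ y\xrightarrow{\beta}x.$$
Put $u=\tau^{-1}x$ and $u'=\tau^{-1}x'$. Let $t$ be the last step that created one of these three arcs. It is no earlier than $u$, because of $A_3$. Given $\pi$, each of the arcs determines $x$. So after discarding $O(s)$ cells $x$, we may assume that $t$ is double or plain.

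Such a step could create $A_2$ only if $t=u'$, so $A_2$ is older than $t$. It could create $A_1$ only if it were plain with $\alpha\pi(t)=y'$, but then $A_2$ would make $\pi(t)$ near. So $t$ creates $A_3$. Therefore $t=u$, and $\beta y=\pi(u)$ just before this step. The arcs $A_1,A_2$ make $\pi(u)$ near, so $u$ is double.

By (ii), after discarding $O(s)$ more cells, $u'$ is double too. It creates $A_2$ and creates no arc inside $Y$. Hence $y,y',\pi(u),\pi(u')$ formed a square just before the step for $u'$. Different cells $x$ give different squares. By (iii), all but $O(s)$ of these squares were present initially, and then $y'=\sigma^{-1}y$. This proves the claim.

Let $\mathcal R$ be the set of rigid cells, $\mathcal D$ the other double cells, and $\mathcal S$ the special cells. Both $\mathcal R$ and $\pi(\mathcal R)$ are unions of $O(s)$ horizontal intervals, and $|\mathcal D|=O(s)$. So for given $s$ there are at most $(eN/s)^{O(s)}$ choices for $\mathcal R,\pi(\mathcal R),\mathcal D,\mathcal S$. Fix these four sets and sum the weights step by step.

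* A double step has one possible target, of weight $Qr$.
* An interior special step contributes at most $O(n)+Q+r\le3N^{7/8}$.
* The border steps together contribute $N^{O(n)}$.
* Far steps have weight 1 and use distinct targets outside $\pi(\mathcal R)$. Together they contribute at most $(N-|\mathcal R|)!/(s+|\mathcal D|)!$.

Now divide by $N!$. Since $N!/(N-j)!\ge(N/e)^j\ge(Qr)^j$, the weight of the rigid steps is absorbed. Also $(Qr)^{|\mathcal D|}/(s+|\mathcal D|)!\le(N/s)^{|\mathcal D|}(e/s)^s$. Thus, for some constant $C\ge1$,
$$G(Q,r)\le N^{O(n)}\sum_{s\le N}\left(3N^{-1/8}(eN/s)^C\right)^s.$$
Terms with $s\ge N^{1-1/(10C)}$ are at most 1, and the others are at most $(eN)^{Cs}$. We may take $\eta=1/(20C)$. $\Box$

We set $\gamma=\eta$. The third component uses an idea from quantum spectrum estimation [KW].

**Lemma 3.** *Let $r=\lceil N^{1/8}\rceil$ and $1\le M\le N/100$. Suppose that $\nu$ and $\kappa$ have at most $n$ rows each, and together have at most $M$ boxes below row $r$. Then*
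$$a_{\nu\kappa}\le(3/4)^{d(\nu)}N^{O(M+n)}.$$

*Proof.* Let $\Psi$ be the sum of the arrays obtained by labelling the edges of the torus from $[n]$, with at most $M$ labels larger than $r$. Let $\Pi$ project the left-label factor onto the constituents of depth at least $d(\nu)$. Different histograms give orthogonal vectors, and the pair of histograms $(\nu,\kappa)$ is included. So (★) and (F1) give $a_{\nu\kappa}\le\|\Pi P\Psi\|^2$.

Group the labellings by the set $D$ of cells that touch a label larger than $r$, and by the labels of all edges meeting $D$. There are $N^{O(M)}$ groups, and $|D|\le2M$. Each group sums to $\omega\otimes\Psi'$, where $\omega$ is a single array on $D$, $\Psi'\in(\mathbb C^{r^4})^{\otimes N'}$ and $N'=N-|D|$.

Let $P'$ average over permutations of the tiles outside $D$. Then $P=PP'$, and $P$ commutes with $\Pi$. By Schur's lemma, $P'$ is $\binom{N'+r^4-1}{N'}=N^{O(n)}$ times the average, over unit vectors $z\in\mathbb C^{r^4}$, of the projection onto $z^{\otimes N'}$. It therefore suffices to show that, for every such $z$,
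$$|\langle z^{\otimes N'},\Psi'\rangle|^2\,\|\Pi(\omega\otimes z^{\otimes N'})\|^2\le(3/4)^{d(\nu)-2M}.\tag{1}$$

View $z$ as an $r$ by $r^3$ matrix with rows indexed by the left label. Let its largest singular value be $\sqrt{1-\zeta}$. The inner product in (1) contracts $N'$ copies of $\bar z$ along the edges of the torus, with some indices fixed. Outside $D$ there are at least $N/3$ disjoint horizontal dominoes. Contracting the two copies in a domino gives a tensor of Euclidean norm at most $\sqrt{1-\zeta}$. Fixing indices does not increase norms, and by Cauchy–Schwarz the norm of a contraction of two tensors is at most the product of their norms. So the first factor in (1) is at most $e^{-\zeta N/3}$.

Next choose an orthonormal basis for the left labels whose first letter is the top left singular vector. The projection $\Pi$ does not depend on this basis. By (F4), it kills words with fewer than $d(\nu)$ letters other than the first. The squared coefficients of $\omega\otimes z^{\otimes N'}$ form a product distribution, under which the number of such letters is at most $2M+\operatorname{Bin}(N',\zeta)$. By Markov's inequality, the second factor in (1) is at most $(3/4)^{d(\nu)-2M}(1+\zeta/3)^N$. Multiplying the two bounds proves (1). $\Box$

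The fourth component is where positivity matters. It lets us apply the rough bound to a larger alphabet and then read off a strong bound on each separate term.

**Lemma 4.** *If $q\le n/\sqrt e-n^{1-\eta}$, then*
$$\sum_{d(\nu)+d(\kappa)>N^{1-\eta/4}}a_{\nu\kappa}\,s_\nu(1^q)\,s_\kappa(1^q)=o(1).$$

*Proof.* There are $e^{O(n)}$ pairs of partitions of $N$. So it suffices to show that every term is at most $\exp(-N^{1-\eta})$. Suppose that the term for $\nu,\kappa$ is larger. In particular, both have at most $q$ rows.

Let $x,y$ be non-negative vectors whose power sums are at most $Q$ and $r$ respectively. By (F2) and positivity,
$$a_{\nu\kappa}\,s_\nu(x)\,s_\kappa(y)\le G(Q,r).\tag{2}$$
Let $\varphi_\nu(t)=\sum_i\min(\nu_i,t)$ count the boxes in the first $t$ columns, and put $\varphi=\varphi_\nu+\varphi_\kappa$. For $Q\ge m\ge q$, (F3) gives
$$s_\nu(1^Q)\ge s_\nu(1^m)\left(1+\frac{Q-m}{m+t}\right)^{\varphi_\nu(t)},\tag{3}$$
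and likewise for $\kappa$.

First take $Q=r=\lfloor n/\sqrt e\rfloor$, $x=y=1^Q$, $m=q$ and $t=n$. By (2), (3) and Lemma 2, our term is at most $\exp(N^{1-\eta}-n^{-\eta}\varphi(n)/3)$. Hence
$$\varphi(n)\le M_0:=6N^{1-\eta/2}.$$
Row $i$ of a tableau of shape $\nu$ has at most $(N+1)^{\min(\nu_i,n)}$ fillings from $[q]$. So $s_\nu(1^q)s_\kappa(1^q)\le(N+1)^{M_0}$, and therefore
$$a_{\nu\kappa}\ge\exp(-2M_0\log N).\tag{4}$$

Say that $(r,M)$ is a *cover* if $\nu$ and $\kappa$ together have at most $M$ boxes below row $r$. If $\varphi(t)\le M$, then $(\lceil M/t\rceil,M)$ is a cover, since all lower rows are shorter than $t$. So $(r_0,M_0)$ is a cover, where $r_0=\lceil M_0/n\rceil=o(n)$.

We now reduce the number of rows. Let $(r,M)$ be a cover with $N^{1/8}<r\le r_0$ and $M_0\le M\le M_0(\log N)^{O(1)}$. Put $Q=\lfloor N/(3(r+1))\rfloor$, so that $2n\le Q\le N^{7/8}$. Let $y$ have $r$ entries equal to 1, followed by $n$ entries equal to $1/n$. Its power sums are at most $r+1$, and $s_\kappa(y)\ge\prod_i y_i^{\kappa_i}\ge n^{-M}$. By (3) with $m=n$ and $t=Q$, we have $s_\nu(1^Q)\ge(4/3)^{\varphi_\nu(Q)}$.

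Now (2), (4) and Lemma 2 for $G(Q,r+1)$ give $\varphi_\nu(Q)=O(M\log N)$. By symmetry, the same holds for $\kappa$. With $M'=M\log^2N$, we obtain the new cover $(\lceil M'/Q\rceil,M')$, and $\lceil M'/Q\rceil\le rN^{-\eta/3}$.

After a bounded number of rounds, $(\lceil N^{1/8}\rceil,M)$ is a cover with $M=N^{1-\eta/2}(\log N)^{O(1)}$. By symmetry, we may assume that $d(\nu)\ge N^{1-\eta/4}/2$. Lemma 3 then gives $a_{\nu\kappa}\le\exp(-\Omega(N^{1-\eta/4}))$, which contradicts (4). $\Box$

The fifth component sums the remaining terms.

**Lemma 5.** *If $q\le n/\sqrt e$ and $q/n\to c$, then*
$$\sum_{d(\nu)+d(\kappa)\le N^{1-\eta/4}}a_{\nu\kappa}\,s_{\bar\nu}(1^q)\,s_{\bar\kappa}(1^q)\le e^{c^4}+o(1).$$

*Proof.* Let $W_{k,l}$ be the part of the sum with $d(\nu)=k$ and $d(\kappa)=l$. Clearly $W_{0,0}=1$, so suppose that $V:=2(k+l)>0$. Let $U$ and $U'$ be the spaces in (F4) with $k$ and $l$ non-zero letters. By (★), if $W_{k,l}\ne0$ then $\sqrt{W_{k,l}}=\langle f,P\Psi\rangle$ for some real unit vector $f$. Here $f$ is invariant under permuting tiles, and its four factors have depths exactly $k,k,l,l$.

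Think of $f$ as a function on arrays with $V$ non-zero labels. Remove one non-zero label from such an array. Put it back, on the same side, on each tile where that side is zero. The resulting values of $f$ sum to zero. Indeed, this summation is an equivariant map into a space with one fewer non-zero letter, and by (F4) that space has no constituent of the original depth.

Call a tile *blank* if all its labels are zero, and *pendant* if exactly one is non-zero. Let $m_p$ be the sum of $f(\omega)^2$ over arrays $\omega$ with $p$ pendant tiles. We first show that pendant tiles are rare.

Apply the zero-sum identity to the label of a pendant tile of $\omega$. At least $N-V$ terms put it on a blank tile, and each of these equals $f(\omega)$. The other terms number at most $V$, and their arrays $\omega'$ have $p-1$ or $p-2$ pendant tiles. Thus
$$f(\omega)^2\le V(N-V)^{-2}\sum_{\omega'}f(\omega')^2.$$
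Sum over $\omega$ and its $p$ pendant tiles. Each $\omega'$ arises at most $VN$ times, so
$$p\,m_p\le\theta(m_{p-1}+m_{p-2}),\qquad\theta=2V^2/N.$$
By induction, $m_p$ is at most the coefficient of $t^p$ in $\exp(\theta(t+t^2/2))$. Fix $\varepsilon=1/100$ and evaluate this series at $t=(\varepsilon N/V)^{1/2}\ge1$. We obtain
$$m_p\le(V/(\varepsilon N))^{p/2}e^{4\varepsilon V}.\tag{5}$$

The non-zero edges of a labelling form a subgraph $H$ of the torus, which we take without isolated vertices. The *pattern* of a vertex is the set of directions of its edges. Divide these subgraphs into classes by the number of vertices of each pattern, the number $u$ of components, and the number $j$ of components that are 4-cycles. There are at most $(V+1)^{17}$ classes.

For a class $\mathcal C$, let $v$ count the vertices, $b$ those of degree less than 4, and $p$ those of degree 1. Put
$$\partial=\sum_x(4-\deg x),\qquad\xi=v/N,\qquad\vartheta=\max(\xi,1/v).$$
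Note that $v\le V\le4v$ and $u,p\le b$. Writing $\Psi_{\mathcal C}$ for the corresponding part of $\Psi$, we have
$$\sqrt{W_{k,l}}\le\sum_{\mathcal C}\sqrt{m_p}\,\|P\Psi_{\mathcal C}\|,\qquad
\|P\Psi_{\mathcal C}\|^2=\frac{(N-v)!}{N!}\sum_{H,H'\in\mathcal C}\ \sum_\pi q^{\ell(\pi)}.\tag{6}$$
Here $\pi$ runs over the pattern-preserving bijections from the vertices of $H$ to those of $H'$. Identifying the edges at $x$ with the corresponding edges at $\pi(x)$ links the edges of $H$ and $H'$ into alternating cycles. The number of these cycles is $\ell(\pi)$.

A subgraph is determined by one root in each component and the sequence of patterns met in a breadth-first search. Hence
$$|\mathcal C|\le\binom Nu\binom vb14^b\le(\varepsilon\xi)^{-u}(14/\varepsilon)^be^{2\varepsilon v}.\tag{7}$$

Now fix $H,H'$. Choose an origin so that at most $(k+l)/n$ edges of $H$ wrap around the torus. The cycles through those edges contribute a factor at most $q^{2v/n}\le e^{\varepsilon v}$.

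Reveal $\pi$ row by row. Every other cycle is completed at its last vertex $x$ in $H$, through the left or bottom edge of $x$. Given the earlier values, each of these two edges completes a cycle for at most one value of $\pi(x)$. So $x$ contributes at most $v$, $v+q$ or $v+q^2$, according as it has zero, one or two of these edges. After division by $N$, these bounds are at most
$$\xi,\qquad2(\xi\vartheta)^{1/2},\qquad e^{-1+\varepsilon}.$$
The powers of $\xi$ add up to $v-(k+l)/2=\partial/4$. Each 4-cycle has two vertices of the middle kind, and each vertex of degree 4 is of the last kind. Combine this with (5), (7) and $N!/(N-v)!\ge N^ve^{-\varepsilon v}$. The factors $e^{\varepsilon v}$ number at most 23, so for an absolute constant $C$,
$$m_p\|P\Psi_{\mathcal C}\|^2\le e^{-v/2}C^b\,\vartheta^j\,\xi^{\,(\partial+2p)/4-2u}.\tag{8}$$

A 4-cycle contributes exactly 8 to $\partial+2p$. We check that every other component contributes at least 10. If it contains a complete row cycle, then it meets all $n$ columns and fills at most $v/n\le n/2$ of them, so it contributes at least $n$. The same holds for a complete column cycle. Otherwise, its contribution to $\partial$ is at least twice the total number of rows and columns that it meets. This leaves only paths with one, two or three edges, which contribute 10, 12 and 14.

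Since $x/4-2\ge x/20$ for $x\ge10$, the exponent of $\xi$ in (8) is at least $(b-4j)/20$. So (8) is at most $e^{-v/2}(C\vartheta^{1/20})^b$. We have $\vartheta\le\max(2N^{-\eta/4},4/V)$. Thus, once $V$ exceeds an absolute constant,
$$W_{k,l}\le(V+1)^{34}e^{-V/8}.$$
This bound is summable over $k,l$, so we may take limits term by term.

For fixed $k,l$, every class with $b>4j$ contributes $o(1)$. The only other class consists of $j$ disjoint 4-cycles, and it occurs only when $k=l=2j$. It has $(1+o(1))N^j/j!$ members. For each pair $H,H'$ in it, exactly $j!$ bijections have $\ell(\pi)=4j$, and the others have fewer cycles. By (6), $\|P\Psi_{\mathcal C}\|^2\to c^{4j}/j!$. Using $m_0\le1$ and summing over $j$ proves the lemma. $\Box$

A tableau with a given histogram is determined by its rows below the first. So $K_{\nu\lambda}\le s_{\bar\nu}(1^q)$, as well as $K_{\nu\lambda}\le s_\nu(1^q)$. Under the assumptions on $q$ in Theorem 2, Lemmas 1, 4 and 5 now give, for arbitrary histograms,
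$$\mathbb E(Z/\mathbb EZ)^2\le e^{c^4}+o(1).\tag{9}$$
If $c=0$, this shows that $Z/\mathbb EZ\to1$ in $L^2$. Suppose that $c>0$.

The last component counts 2 by 2 blocks. Define
$$F(a,a')=\frac{N}{\lambda_a}\mathbf 1[a=a']-1,$$
and define $F'$ in the same way from $\mu$. A *block* is an ordered quadruple $(i_1,i_2,i_3,i_4)$ of distinct tiles. Its value is
$$F(R_{i_1},L_{i_2})\,F(R_{i_3},L_{i_4})\,F'(T_{i_1},B_{i_3})\,F'(T_{i_2},B_{i_4}).$$
Let $S_j$ be $N^{-3j}/j!$ times the sum, over sequences of $j$ disjoint blocks, of the product of their values. Define polynomials $H_j$ by $\sum_jt^jH_j(x)=\exp(tx-t^2c^4/2)$.

**Lemma 6.** *Under the hypotheses of Theorem 2, with $c>0$, every joint moment of $S_1,S_2,\dots$ tends to the corresponding moment of $H_1(c^2g),H_2(c^2g),\dots$. For the planted puzzle, the mean of $S_j$ tends to $c^{4j}/j!$.*

*Proof.* Let $\Gamma$ be a fixed multigraph whose vertices are distinct positions in independent uniform words of $M_\lambda$. Let $I(\Gamma)$ be the expected product of $F$ over its edges. We need two facts, which also hold for $F'$.

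First, $I(\Gamma)=O(n^{z})$, where $z$ is the number of edges outside a spanning forest. Indeed, each label occurs at least $\delta n$ times, so the joint law of boundedly many letters is pointwise $1+o(1)$ times the product law. Also $|F|=O(n)$, and under the product law $\mathbb E|F(a,\cdot)|\le2$ for each $a$.

Second, $F(a,\cdot)$ sums to zero over all positions of a word. So if $\Gamma$ has a leaf, and $m$ other vertices lie in the same word, then
$$I(\Gamma)=-\frac1{N-m}\sum I(\Gamma'),$$
where $\Gamma'$ runs over the $m$ graphs obtained by identifying the leaf with one of those vertices. Repeating this reduces $\Gamma$ to leafless graphs, at a cost of $O(1/N)$ per identification.

A product of the $S_j$ is a sum over $m$ blocks, normalised by $N^{-3m}$ and the factorials. Fix which tiles coincide, and let there be $v$ distinct tiles. The horizontal and vertical factors give two bipartite multigraphs, with $4m$ edges and $u\ge2v$ vertices in total. A leafless reduction has $u'\le\min(u,4m)$ vertices. Each of its components has at least two vertices, so $z\le4m-u'/2$. Its contribution is at most a constant times $n$ to the power
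$$-6m+2v-2(u-u')+4m-u'/2=(2v-u)+(u'-u)+(u'/2-2m)\le0.$$
Order 1 is possible only if no identification is made, every component is a double edge, and every tile uses just two sides. Then the blocks are equal in pairs and otherwise disjoint. Under the product law $\mathbb EF^2=\mathbb EF'^2=q-1$, so each pair contributes $(1+o(1))N^{-2}(q-1)^4\to c^4$. Blocks from the same factor $S_j$ cannot be paired. This is exactly the diagram formula for the moments of the $H_j(c^2g)$ [Ja, Chapter 3].

For the planted puzzle, index the tiles by their cells. Then $j$ disjoint blocks occupy $4j$ cells and use two sides of each. Let $H$ be the graph on these cells formed by the torus edges that are used from both ends, and let it have $t$ edges. It has maximum degree 2 and at most $j$ cycles, so it has at most $5j-t$ components. Each of the boundedly many types of configuration therefore has $O(N^{5j-t})$ placements.

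The vertices of $\Gamma$ are now edges of the torus. It consists of $4j-t$ paths and some number $z\le t$ of cycles, counting loops. Removing its leaves takes at least $4j-t$ identifications. Each costs $O(1/N)$ and raises $z$ by at most one. So the type contributes at most a constant times $n$ to the power
$$-6j+2(5j-t)+z-(4j-t)=z-t\le0.$$
Order 1 is possible only if $H$ has $j$ cycles, so that $t=4j$, and all edges of $\Gamma$ are loops. Then every block is a 2 by 2 square of the planted solution. There are $(1+o(1))N^j$ such placements, each with mean $(1+o(1))(q-1)^{4j}$. This gives the limit $c^{4j}/j!$. $\Box$

We can now put the components together. The density of the planted puzzle with respect to the unplanted one is $Z/\mathbb EZ$. Also $\mathbb E[H_i(c^2g)H_j(c^2g)]=\mathbf 1[i=j]\,c^{4j}/j!$. So (9) and Lemma 6 give, for each fixed $J$,
$$\limsup_{n\to\infty}\ \mathbb E\Big(\frac Z{\mathbb EZ}-\sum_{j=0}^JS_j\Big)^2\le e^{c^4}-\sum_{j=0}^J\frac{c^{4j}}{j!}.$$
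Lemma 6 also shows that $S_1\to c^2g$ in distribution and that $S_j-H_j(S_1)\to0$ in $L^2$. Letting $J\to\infty$ proves the limit law.

For every $c\ge0$, the limit is positive almost surely and has mean 1. By Le Cam's first lemma, the two models have the same whp events. Their total variation distance tends to $\frac12\mathbb E|e^{c^2g-c^4/2}-1|=2\Phi(c^2/2)-1$, and $c^2\le1/e$. This proves Theorem 2.

A uniform balanced puzzle has independent histograms $\lambda,\mu$, each with probability proportional to $|M_\lambda|^2$. Given these, its four words are distributed as in Theorem 2.

For Theorem 1(a), condition on all entries of $\lambda$ except $\lambda_a$ and $\lambda_b$, whose sum is $t$. Then $\lambda_a$ is hypergeometric with mean $t/2$. By Hoeffding's inequality, it is below $t/4$ with probability at most $e^{-t/8}$. Some label always occurs at least $N/q\ge n$ times. Thus, with probability $1-O(q^2e^{-n/8})$, all entries of $\lambda$ and $\mu$ are at least $n/4$. Theorem 2 now proves (a), on passing to subsequences along which $q/n$ converges.

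For Theorem 1(b), fix $L$ and an arrangement on the square. Horizontal matching determines $R$ outside the last column, leaving at most $n!$ words of $M_\lambda$. There are $\binom{N+q-1}N$ histograms, so Cauchy–Schwarz gives
$$\mathbb E\,\frac1{|M_\lambda|}=\frac{q^N}{\sum_\lambda|M_\lambda|^2}\le\binom{N+q-1}Nq^{-N}.$$
The expected number of solutions is therefore at most $N!\,(n!)^2\binom{N+q-1}N^2q^{-2N}$. This bound decreases with $q$. At $q=\lceil n/\sqrt e+\log n\rceil$, its logarithm is
$$\left(2+2/\sqrt e-2\sqrt e+o(1)\right)n\log n,$$
which tends to $-\infty$. $\Box$

We now drop the balance condition. Let $\Delta_h$ be half the $\ell_1$ distance between the histograms of $L$ and $R$, and define $\Delta_v$ in the same way from $B$ and $T$. On the torus, any arrangement has at most $N-\Delta_h$ matching horizontal edges and at most $N-\Delta_v$ matching vertical ones. So it has at least $\Delta_h+\Delta_v$ mismatches.

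**Theorem 3.** *Let all $4n^2$ labels be independent and uniform in $[q]$.*

*(a) For fixed $q\ge2$, the probability of a solution on the square tends to*
$$p_q=\Pr\Big(\sum_{a=1}^q|g_a-\bar g|\le\sqrt{2q}\Big)^2\in(0,1),$$
*where $g_1,\dots,g_q$ are independent standard normal variables with average $\bar g$. If $q\to\infty$, the probability tends to 0.*

*(b) If $q\le n/\sqrt e-n^{1-\gamma}$, then whp the least number of mismatches on the torus is exactly $\Delta_h+\Delta_v$. This quantity has mean $O(n^{3/2})$.*

*(c) If $q\ge(1+\varepsilon)n/\sqrt e$ for a fixed $\varepsilon>0$, then whp every arrangement on the torus has $\Omega(n^2/\log n)$ mismatches.*

**Proof.** For (a), a solution on the square has $N-n$ matching edges in each direction, so it requires $\Delta_h,\Delta_v\le n$. For fixed $q$, the difference of the histograms of $L$ and $R$, divided by $n$, tends in distribution to $\sqrt{2/q}\,(g_a-\bar g)_a$. So this condition has limiting probability $p_q$. If $q\to\infty$, merge the labels by their residues modulo a fixed $q_0$. Merging preserves solutions, so the same argument bounds the upper limit by $p_{q_0}$. This tends to 0 as $q_0$ grows.

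It remains to show that, for fixed $q$, the condition is whp sufficient. Whp each tile type occurs $N/q^4+O(N^{2/3})$ times. If $\Delta_h,\Delta_v\le n$, we can label the border of the square so that its left-minus-right and bottom-minus-top histograms equal those of the puzzle. Fix a family of disjoint dominoes, with $\Omega(N)$ in each direction, and label the inner edges at random. For some outcome, each tile type occurs $N/q^4+O(N^{2/3})$ times, and each possible labelled domino occurs $\Omega(N)$ times in the family.

The tile counts of the puzzle and of this board differ by a vector with entries $O(N^{2/3})$. It lies in the lattice $\Lambda\subset\mathbb Z^{q^4}$ of vectors with zero sum and zero imbalance in both directions.

A *move* changes the middle label of a domino. We claim that the moves generate $\Lambda$. Let $\theta(l,r,b,t)$ be the image of a tile type in the quotient of $\mathbb Z^{q^4}$ by the moves. The horizontal moves say that
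$$\theta(l,a,b,t)-\theta(l,a',b,t)=\theta(a',r',b',t')-\theta(a,r',b',t')$$
for all values of the labels. So both sides depend only on $a,a'$. Together with the vertical moves, this gives $\theta(l,r,b,t)=\theta_0+f(r)-f(l)+f'(t)-f'(b)$ for some functions $f,f'$. This vanishes on $\Lambda$, proving the claim. Since $\Lambda$ is a fixed lattice, our difference vector is a sum of $O(N^{2/3})$ moves. Performing them on distinct dominoes of the family gives a solution.

For (b), condition on the four histograms. Whp all their entries are at least $n/4$. For each label that is more frequent in $R$ than in $L$, choose its surplus occurrences in $R$ uniformly at random. Replace these $\Delta_h$ letters by the missing ones, in random order. The new word is uniform with the histogram of $L$, and is independent of the other words. Treat $T$ in the same way. By Theorem 2, the modified puzzle whp has a solution on the torus. Restoring the labels creates at most $\Delta_h+\Delta_v$ mismatches. Finally, Cauchy–Schwarz gives $\mathbb E(\Delta_h+\Delta_v)\le n\sqrt{2q}$.

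For (c), put $m=\lfloor N\log(1+\varepsilon)/\log n\rfloor$. The expected number of arrangements with at most $m$ mismatches is at most
$$N!\binom{2N}{m}q^{-(2N-m)}\le(1+\varepsilon)^{-N+o(N)}.\qquad\Box$$

These results have several further consequences. With two independent labels, an arbitrarily large puzzle is solvable with probability about $p_2=\operatorname{erf}(1)^2\approx0.71$, although its expected number of solutions is enormous. The bound (9) makes no assumption on the histograms. So if $q=o(n)$, an adversary may choose any balanced label counts, and a random puzzle with those counts is still whp solvable on the torus.

Theorem 2 also bears on how to generate puzzles. In its range, planting is quiet in the sense of [KZ]: an algorithm solves the planted puzzle whp if and only if it solves the unplanted one whp. We have not proved that either is hard. We also leave open the behaviour between the two bounds in Theorem 1, and the version in which tiles may be rotated. Finally, Lemma 4 relies on the number of tiles being of order $q^2$ at the threshold. Whether balanced TETRAVEX in $d\ge3$ dimensions has its transition at $q\sim n/e^{1/d}$ remains an open question.

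**References**

[ABFM] C. Ansótegui, R. Béjar, C. Fernández and C. Mateu. On the hardness of solving edge matching puzzles as SAT or CSP problems. *Constraints* 18, 2013.

[BBN] P. Balister, B. Bollobás and B. Narayanan. Reconstructing random jigsaws. arXiv:1707.04730.

[BDS] Y. Baryshnikov, J. Duda and W. Szpankowski. Types of Markov fields and tilings. *IEEE Transactions on Information Theory* 62, 2016.

[BFM] C. Bordenave, U. Feige and E. Mossel. Shotgun assembly of random jigsaw puzzles. arXiv:1605.03086.

[Ja] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[KW] M. Keyl and R. F. Werner. Estimating the spectrum of a density operator. *Physical Review A* 64, 2001.

[KZ] F. Krzakala and L. Zdeborová. Hiding quiet solutions in random constraint satisfaction problems. *Physical Review Letters* 102, 2009.

[Ma] A. Martinsson. A linear threshold for uniqueness of solutions to random jigsaw puzzles. arXiv:1701.04813.

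[MoR] C. Moore and A. Russell. Approximating the permanent via nonabelian determinants. arXiv:0906.1702.

[MR] E. Mossel and N. Ross. Shotgun assembly of labeled graphs. arXiv:1504.07682.

[NPS] R. Nenadov, P. Pfister and A. Steger. Unique reconstruction threshold for random jigsaw puzzles. arXiv:1605.03043.

[Ri] O. Riordan. Spanning subgraphs of random graphs. *Combinatorics, Probability and Computing* 9, 2000.

[RW] R. W. Robinson and N. C. Wormald. Almost all cubic graphs are Hamiltonian. *Random Structures and Algorithms* 3, 1992.

[St] R. P. Stanley. *Enumerative Combinatorics*, Volume 2. Cambridge University Press, 1999.

[TW] Y. Takenaga and T. Walsh. Tetravex is NP-complete. *Information Processing Letters* 99, 2006. arXiv:0903.1147.

[Zh] M. Zhukovskii. Sharp thresholds for spanning regular subgraphs. arXiv:2502.14794.
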